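\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\sign}{sign}

\title{Short proofs of the power and validity theorems\\ for adaptive sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
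AdaSplit, proposed by Zhang and Gao, spends some of the treatment assignments in a trial on estimation and saves the others for randomization tests. Its allocation rule is derived from a Gaussian approximation to the conditional mean of the $p$-value. The original proof nests two normal approximations and then evaluates a Gaussian integral. We observe that this conditional mean is exactly a tail probability of one weighted sum of independent Bernoulli variables, so that a single approximation suffices. The shorter argument gives an explicit finite-sample error bound. It also removes the assumption that the posterior assignment probabilities stay away from $0$ and $1$. The conditioning step in the argument yields the validity and joint independence of the null $p$-values as well. All proofs are self-contained, including that of the normal approximation.
\end{abstract}

\section{Introduction}

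\subsection{Adaptive sample splitting in subgroup analysis}

A randomized trial is often expected to show which groups of patients respond to a treatment. Randomization tests address this question with exact error control, but a small subgroup gives them little to work with. A model of the treatment effect, shared among the subgroups, can help. The price is that assignments used to fit the model are no longer available for testing.

\citet{zg} proposed AdaSplit to decide which assignments to spend in this way, and proved two theorems about it. Their Theorem~1 approximates the expected $p$-value by a Gaussian tail that depends on how predictable each assignment is from the unit's covariates and outcome. This is the main result behind their allocation rule. Their Theorem~2 says that the $p$-values of the null subgroups remain valid and independent after the adaptive split. In this article we give a simpler proof of the first theorem and obtain the second along the way.

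\subsection{Our Contributions}

The original proof of the approximation follows the order in which the expected $p$-value is defined. It applies the Berry--Esseen theorem to the randomized statistic and shows that the result is a Lipschitz function of the observed statistic. It then applies a second normal approximation theorem, for Lipschitz functions, and evaluates a bivariate Gaussian integral. An analysis of four sign patterns gives the final formula.

We average before we approximate. The proof consists of two observations:
\begin{enumerate}
\item[(a)] Given everything the algorithm has seen, the unread assignments are independent and have their posterior probabilities (Lemma~\ref{lem:hidden} and Proposition~\ref{prop:post}).
\item[(b)] The expected $p$-value is therefore the probability that one weighted sum of independent Bernoulli variables is nonpositive (equation~\eqref{eq:key}).
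\end{enumerate}
The Gaussian tail in the theorem is just the normal approximation to that sum. This route has three advantages.
\begin{enumerate}
\item It needs no second approximation theorem, Lipschitz estimate, Gaussian integral or case analysis.
\item It needs fewer assumptions. The randomized assignments alone keep the variance of the sum large, so the posterior probabilities may approach $0$ or $1$.
\item It uses the Berry--Esseen theorem only for Bernoulli summands. That case has a half-page proof, which we include so that no limit theorem is taken on trust.
\end{enumerate}
For validity, we apply Lemma~\ref{lem:hidden} again with different conditioning variables. This replaces a chain of conditional independence statements and an appeal to the theory of conditional randomization tests.

\subsection{Related work}

We draw on three areas: expected $p$-values, inference with masked data, and Stein's method.

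The mean of a $p$-value equals the probability that an independent null statistic is at least as large as the observed one. This identity goes back to \citet{ds} and was developed by \citet{ss}. Observation (b) is its conditional version, combined with the linearity of the test statistic. Our contribution is to use it to shorten the analysis of AdaSplit. We know of no earlier proofs of the two theorems other than those of \citet{zg}. The follow-up work of \citet{zhengzhang} studies the local power of different tests, which avoid splitting in panel experiments.

Revealing masked data step by step is the basis of interactive testing \citep{lf}, which \citet{dwr,drw} applied to treatment assignments. That the unread coordinates of a product measure keep their law is a standard fact about decision trees and percolation explorations; see \citet[Lemma~2.1]{tn} for a recent statement. For AdaSplit, the underlying invariance was identified by \citet{zg}, who combined it with the partition framework of \citet{zz}. We claim no novelty for Lemma~\ref{lem:hidden} itself.

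Finally, our proof of the normal approximation uses the equation of \citet{stein}, the zero-bias coupling of \citet{gr}, and Stein's concentration argument as presented by \citet{hc}. It specializes the proofs in \citet[Chapter~3]{cgs} and \citet[Section~2.3]{chen}. For Bernoulli summands the coupling error is bounded by a variable independent of the sum, which spares us their leave-one-out concentration bounds.

\subsection{Notation \& Assumptions}

Unit $i\in[n]:=\{1,\dots,n\}$ has covariates $X_i$, assignment $Z_i\in\{0,1\}$, potential outcomes $Y_i(0),Y_i(1)$ and observed outcome $Y_i$. We write $X,Y,Z$ for the full collections and $Z_I=(Z_i)_{i\in I}$. The assumptions are numbered as in \citet{zg}. We spell out the independence across units that their proofs use.

\begin{assumption}\label{a:design}
Given $X$, $Y(0)$ and $Y(1)$, the $Z_i$ are independent $\Bern(e_i)$ variables, where $e_i=e(X_i)\in(0,1)$ is known. The default is the $\Bern(1/2)$ design, in which every $e_i$ equals $1/2$.
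\end{assumption}

\begin{assumption}\label{a:cons}
$Y_i=Y_i(Z_i)$ for every $i$.
\end{assumption}

\begin{assumption}\label{a:gauss}
$Y_i=\mu_0(X_i)+Z_i\tau(X_i)+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ $\mathcal N(0,\nu^2)$ and independent of $(X,Z)$.
\end{assumption}

Here $\tau$ is the conditional average treatment effect, and $\mu=\mu_0+e\tau$ is the mean outcome given the covariates. We put
\[
\tau_i=\tau(X_i),\qquad R_i=Y_i-\mu(X_i),\qquad q_i=\PP\{Z_i=1\mid X_i,Y_i\},\qquad C_i=|2q_i-1|.
\]
The number $C_i$ is called the certainty score. The standard normal distribution function and density are $\Phi$ and $\varphi$.

\section{Randomization tests after adaptive splitting}

\subsection{Sequential splitting rules}

A splitting rule divides $[n]$ into a nuisance fold $\cI$ and an inference fold $\cJ=[n]\setminus\cI$. We call the rule \emph{sequential} if it starts with $\cI$ empty and, at each step, either stops or moves one unit into $\cI$ and reads its assignment. Each decision must be a function of $(X,Y)$ and the assignments already read. Any independent random seed is held fixed.

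AdaSplit \citep[Algorithm~1]{zg} is sequential. It chooses its first units from $X$. All later choices, including the stopping time and the final removal of units with negative estimated effects, depend on the current folds and on models fitted to $(X,Y)$ and the assignments read so far. Units moved in a batch can be moved one at a time. A split fixed in advance is also sequential.

\begin{lemma}\label{lem:hidden}
Let $\cG\supseteq\sigma(X,Y)$ be a $\sigma$-field given which the $Z_i$ are independent $\Bern(p_i)$, with $p_i\in[0,1]$. For a sequential rule, given $(\cG,\cI,Z_\cI)$, the $Z_j$ with $j\in\cJ$ are independent $\Bern(p_j)$.
\end{lemma}

From now on the rule is sequential, and $\cF=\sigma(X,Y,\cI,Z_\cI)$ is the information it has when it stops.

\subsection{Subgroup \texorpdfstring{$p$}{p}-values}

The covariates determine a partition of $[n]$ into subgroups $\cS_1,\dots,\cS_K$. The hypothesis $H_{0,k}$ says that $Y_i(1)=Y_i(0)$ for all $i\in\cS_k$, and it is tested on $\cJ_k=\cJ\cap\cS_k$. Let $\hat\mu$ and $\hat\tau$ be $\cF$-measurable estimators, and set $\hat\mu_z=\hat\mu+(z-e)\hat\tau$. The test uses the augmented inverse probability weighted statistic
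\[
T_k(z)=\sum_{j\in\cJ_k}\Big\{\frac{z_j}{e_j}[Y_j-\hat\mu_1(X_j)]-\frac{1-z_j}{1-e_j}[Y_j-\hat\mu_0(X_j)]+\hat\tau(X_j)\Big\}.
\]
This is an affine function of $z$, in which $z_j$ has the $\cF$-measurable coefficient
\[
W_j=\frac{Y_j-\hat\mu_1(X_j)}{e_j}+\frac{Y_j-\hat\mu_0(X_j)}{1-e_j}.
\]
Given all the data, draw independent $\tilde Z_j\sim\Bern(e_j)$. The $p$-value is
\begin{equation}\label{eq:p}
\hat P_k=\PP\{T_k(\tilde Z)\ge T_k(Z)\mid X,Y,Z\}.
\end{equation}

\section{Power and validity of AdaSplit}

We now state the two theorems. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Conditional power analysis}

The rule cannot evaluate $\hat P_k$ without reading $Z_{\cJ_k}$. It is guided instead by the conditional $p$-value $\bar P_k=\EE[\hat P_k\mid\cF]$. By the tower property,
\begin{equation}\label{eq:key}
\bar P_k=\PP\{D_k\le0\mid\cF\},\qquad D_k=\sum_{j\in\cJ_k}W_jZ_j-\sum_{j\in\cJ_k}W_j\tilde Z_j .
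\end{equation}
The conditional mean and variance of $D_k$ will be
\begin{equation}\label{eq:mv}
\Delta_k=\sum_{j\in\cJ_k}W_j(q_j-e_j),\qquad s_k^2=\sum_{j\in\cJ_k}W_j^2v_j,\qquad v_j:=q_j(1-q_j)+e_j(1-e_j).
\end{equation}
In the notation of \citet{zg}, $\bar P_k$, $\Delta_k$ and $s_k^2$ are $\hat P_k(X_{\cJ_k},Y_{\cJ_k})$, $E_k-\tilde E_k$ and $V_k+\tilde V_k$. They make two further assumptions. In this subsection $\cJ_k$ is nonempty.

\begin{assumption}\label{a:lyap}
$L_k:=\sum_{j\in\cJ_k}|W_j|^3\big/\big(\sum_{j\in\cJ_k}W_j^2\big)^{3/2}=O_\PP(|\cJ_k|^{-1/2})$.
\end{assumption}

\begin{assumption}\label{a:delta}
For some constant $\delta\in(0,1/2)$, we have $\delta\le q_j\le1-\delta$ for all $j\in\cJ_k$.
\end{assumption}

\begin{theorem}\label{thm:power}
Let Assumptions~\ref{a:design}--\ref{a:gauss} hold in the $\Bern(1/2)$ design, and let $\hat\mu=\mu$. Then, almost surely,
\[
\big|\bar P_k-[1-\Phi(\Delta_k/s_k)]\big|\le40L_k,
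\]
and
\begin{equation}\label{eq:explicit}
\Delta_k=2\sum_{j\in\cJ_k}\sign(\tau_j)|R_j|C_j,\qquad s_k^2=4\sum_{j\in\cJ_k}R_j^2(2-C_j^2).
\end{equation}
In particular, under Assumption~\ref{a:lyap}, $\bar P_k=1-\Phi(\Delta_k/s_k)+O_\PP(|\cJ_k|^{-1/2})$.
\end{theorem}

The Gaussian model enters only through the following joint form of the posterior formula of \citet{zg}.

\begin{proposition}\label{prop:post}
In the setting of Theorem~\ref{thm:power}, given $(X,Y)$, the $Z_i$ are independent $\Bern(q_i)$, and $2q_i-1=\tanh\{R_i\tau_i/(2\nu^2)\}$.
\end{proposition}

Theorem~\ref{thm:power} contains Theorem~1 of \citet{zg}, which also requires Assumption~\ref{a:delta} and $\hat\tau=\tau$. Their appendix has a version for general designs and estimators, which we recover as Theorem~\ref{thm:general}.

We have corrected two misprints. Their statement omits the factor $4$ in \eqref{eq:explicit}, although their derivation has it. Their Assumption~4 is printed with $W_j^3$, whereas the Berry--Esseen bound needs $|W_j|^3$. Appendix~\ref{app:details} shows that the factor is necessary. It also shows that the absolute values cost nothing: for fixed folds and for those of AdaSplit, our Assumption~\ref{a:lyap} follows from their other hypotheses.

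\subsection{Validity}

Let $\cK_0$ be the set of $k$ for which $H_{0,k}$ is true, and let $\cK_1=[K]\setminus\cK_0$. We regard these sets as given; if they are random, they are included in the conditioning. Write $\cS_{\cK}$ and $\cJ_{\cK}$ for the unions of $\cS_k$ and $\cJ_k$ over $k\in\cK$, and let $\cH=\sigma(X,Y,\cI,Z_{\cI\cup\cJ_{\cK_1}})$.

\begin{theorem}\label{thm:valid}
Under Assumptions~\ref{a:design} and~\ref{a:cons}, the $p$-values $\hat P_k$, $k\in\cK_0$, are jointly independent given $\cH$, and each satisfies
\[
\PP\{\hat P_k\le\alpha\mid\cH\}\le\alpha\qquad\text{for all }\alpha\in[0,1].
\]
\end{theorem}

This is Theorem~2 of \citet{zg}, for any sequential rule. It involves no model for the outcomes.

\section{Discussion}

The Gaussian tail in Theorem~\ref{thm:power} involves a difference of two means and a sum of two variances. Equation~\eqref{eq:key} explains why: these are the mean and variance of a difference of two independent statistics. We close with two comments on scope.

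\textbf{Units with high certainty.} Approximating the observed statistic by itself requires a lower bound on its variance, which is the role of Assumption~\ref{a:delta}. Yet AdaSplit prefers to retain units with $C_j$ near $1$, and these contribute almost no variance to that statistic. Theorem~\ref{thm:power} applies to such folds with the same constant.

\textbf{Dependent assignments.} Identity~\eqref{eq:key} uses only the linearity of the statistic. The remaining steps use independence across units, so our proofs do not cover completely randomized or stratified designs.

\appendix

\section{Additional details on the two misprints}\label{app:details}

This appendix compares Theorem~\ref{thm:power} with the printed statement. The proofs of the theorems do not use it.

\textbf{The factor 4.} Omitting it doubles the argument of $\Phi$. Take a fixed fold of $m$ units, with $\nu=1$ and $\tau\equiv m^{-1/2}$. Proposition~\ref{prop:post} and the law of large numbers give $\Delta_k/\sqrt m\to1$ and $s_k^2/m\to8$ in probability, while $L_k\to0$. Hence $\bar P_k\to1-\Phi(1/\sqrt8)$, whereas the formula without the factor tends to $1-\Phi(1/\sqrt2)$.

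\textbf{The absolute values.} Call $\cJ_k$ \emph{proportional} if $\cJ_k\subseteq\cS$ and $|\cJ_k|\ge c|\cS|$, for a constant $c>0$ and a set $\cS$ determined by $X$. A fixed fold is proportional, with $\cS=\cJ_k$. So is a nonempty fold of AdaSplit, with $\cS=\cS_k$, because the algorithm stops drawing on a subgroup once the retained fraction drops below a fixed threshold.

\begin{proposition}
In the setting of Theorem~\ref{thm:power}, let $\cJ_k$ be proportional. If $\tau$ is bounded or Assumption~\ref{a:delta} holds, then Assumption~\ref{a:lyap} holds.
\end{proposition}

\begin{proof}
Here $W_j=4R_j$ and $R_j=(Z_j-\frac12)\tau_j+\epsilon_j$. We claim that $|R_j|\le b+|\epsilon_j|$ on $\cJ_k$ for a constant $b$. This is clear if $\tau$ is bounded. Under Assumption~\ref{a:delta}, Proposition~\ref{prop:post} gives $|R_j\tau_j|\le\nu^2\log(1/\delta)=:2b^2$. Then $R_j^2\le b^2+|R_j||\epsilon_j|$, which implies the claim. Therefore
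\[
\sum_{j\in\cJ_k}|R_j|^3\le\sum_{j\in\cS}(b+|\epsilon_j|)^3=O_\PP(|\cS|).
\]
Given $X$, each $R_j$ has density at most $1/(2\nu)$. Fix $\eta>0$. By Markov's inequality, with probability at least $1-2\eta/(c\nu)$, fewer than $c|\cS|/2$ units of $\cS$ have $|R_j|\le\eta$. On that event, $\sum_{j\in\cJ_k}R_j^2\ge c\eta^2|\cS|/2$. Since $\eta$ is arbitrary, $L_k=O_\PP(|\cS|^{-1/2})$. Finally, $|\cS|\ge|\cJ_k|$.
\end{proof}

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
Condition on $\cG$. This fixes $(X,Y)$, so the rule is a function $z\mapsto\cI(z)$ of the assignments. Suppose that $\cI(z)=I$. On any $z'$ with $z'_I=z_I$, the rule reads the same values and makes the same decisions at every step, so $\cI(z')=I$. Thus
\[
\{\cI=I,\ Z_I=z_I\}=\{Z_I=z_I\}.
\]
The event on the right is independent of $Z_{[n]\setminus I}$, so conditioning on it does not change the law of that vector.
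\end{proof}

\subsection{Proof of Proposition~\ref{prop:post}}

\begin{proof}
We have $R_i=(Z_i-\frac12)\tau_i+\epsilon_i$. By Bayes' rule and $(z_i-\frac12)^2=\frac14$,
\[
\PP\{Z=z\mid X,Y\}\propto\prod_i\exp\Big\{-\frac{[R_i-(z_i-\frac12)\tau_i]^2}{2\nu^2}\Big\}
\propto\prod_i\exp\Big\{(2z_i-1)\frac{R_i\tau_i}{2\nu^2}\Big\}.
\]
This is a product law whose $i$th factor depends only on $(X_i,Y_i)$. Under it, $2Z_i-1$ has mean $\tanh\{R_i\tau_i/(2\nu^2)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

We use the following case of the classical Berry--Esseen inequality. It is proved in Appendix~\ref{app:be}, which a reader who accepts that inequality may skip.

\begin{lemma}\label{lem:be}
Let $D=\sum_ia_iB_i$ be a finite sum with real $a_i$ and independent $B_i\sim\Bern(p_i)$. If $D$ has variance $s^2>0$, then for every real $t$,
\[
\big|\PP\{D-\EE D\le st\}-\Phi(t)\big|\le10\gamma,\qquad\gamma:=s^{-3}\sum_i|a_i|^3p_i(1-p_i).
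\]
\end{lemma}

We first treat arbitrary probabilities $e_i$ and estimators $\hat\mu,\hat\tau$. The independence hypothesis below holds whenever the triples $(X_i,Y_i,Z_i)$ are independent.

\begin{theorem}\label{thm:general}
Suppose that, given $(X,Y)$, the $Z_i$ are independent $\Bern(q_i)$. Whenever $s_k>0$,
\[
\big|\bar P_k-[1-\Phi(\Delta_k/s_k)]\big|\le5\Big(\min_{j\in\cJ_k}v_j\Big)^{-3/2}L_k .
\]
Under Assumptions~\ref{a:lyap} and~\ref{a:delta}, the right side is $O_\PP(|\cJ_k|^{-1/2})$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hidden} with $\cG=\sigma(X,Y)$. Given $\cF$, the variable $D_k$ in \eqref{eq:key} is then a weighted sum of $2|\cJ_k|$ independent Bernoulli variables, with mean $\Delta_k$ and variance $s_k^2$. Lemma~\ref{lem:be} at $t=-\Delta_k/s_k$ gives
\[
\big|\bar P_k-\Phi(-\Delta_k/s_k)\big|\le10\,\frac{\sum_{j\in\cJ_k}|W_j|^3v_j}{\big(\sum_{j\in\cJ_k}W_j^2v_j\big)^{3/2}} .
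\]
Bound $v_j$ by $1/2$ in the numerator and by its minimum in the denominator. Under Assumption~\ref{a:delta}, that minimum is at least $\delta(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Since $e_j=\frac12$ and $\hat\mu_0+\hat\mu_1=2\mu$, we have
\[
W_j=4R_j,\qquad v_j=(2-C_j^2)/4\ge1/4 .
\]
The $R_j$ are almost surely nonzero, so $s_k>0$. By Proposition~\ref{prop:post}, Theorem~\ref{thm:general} applies and gives the bound $40L_k$. As $\tanh$ preserves signs, $R_j(2q_j-1)=\sign(\tau_j)|R_j|C_j$. Substituting in \eqref{eq:mv} gives \eqref{eq:explicit}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Let $\cG=\sigma(X,Y(0),Y(1),Z_{\cS_{\cK_1}})$. It determines $Y$, because the outcome of a unit in a null subgroup does not depend on its assignment. Given $\cG$, the assignments in $\cS_{\cK_1}$ are constants and the others are independent $\Bern(e_i)$. By Lemma~\ref{lem:hidden}, given $(\cG,\cI,Z_\cI)$, the $Z_j$ with $j\in\cJ_{\cK_0}$ are independent $\Bern(e_j)$. This law is determined by the smaller $\sigma$-field $\cH$, so it is also their law given $\cH$.

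Now condition on $\cH$, which fixes the folds and the functions $T_k$. The null $p$-values are functions of the disjoint blocks $Z_{\cJ_k}$, so they are independent. For $k\in\cK_0$, the variables $T_k(Z)$ and $T_k(\tilde Z)$ have the same finitely supported law. Hence $\hat P_k=G(T_k(Z))$, where $G(t)=\PP\{T_k(Z)\ge t\mid\cH\}$. If no support point has $G(t)\le\alpha$, then $\hat P_k>\alpha$ almost surely. Otherwise, let $t_\alpha$ be the smallest such point. Then $\PP\{\hat P_k\le\alpha\mid\cH\}=G(t_\alpha)\le\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:be}}\label{app:be}

\begin{proof}
Rescale so that $s=1$, and put $S=D-\EE D$, so that $\EE|S|\le1$. Draw an index $M$ with $\PP\{M=i\}=a_i^2p_i(1-p_i)$ and a uniform variable $U$ on $[0,1]$, independently of each other and of the $B_i$. Let
\[
S^*=S+a_M(U-B_M),\qquad A=|a_M|.
\]
Then $S^*$ has no atoms, $|S^*-S|\le A$, $\EE A=\gamma$, and $A$ is independent of $S$. For Lipschitz $g$ we have $\EE[(B_i-p_i)g(B_i)]=p_i(1-p_i)\EE g'(U)$. Applying this to each $B_i$ with the others fixed, and summing, gives
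\begin{equation}\label{eq:zb}
\EE[Sf(S)]=\EE f'(S^*)\qquad\text{for every Lipschitz } f.
\end{equation}

Fix $h\ge0$, put $r=h+2\gamma$, and take $f(x)$ to be $x-t$ clipped to $[-r,r]$. Markov's inequality gives $\PP\{A\le2\gamma\}\ge\frac12$. By independence and \eqref{eq:zb},
\[
\tfrac12\PP\{|S-t|\le h\}\le\PP\{|S^*-t|\le r\}=\EE[Sf(S)]\le h+2\gamma .
\]
Conditioning on $A$ and taking $h=A$ shows that $\PP\{|S-t|\le A\}\le6\gamma$.

Next take $f(x)=\Phi(\min\{x,t\})[1-\Phi(\max\{x,t\})]/\varphi(x)$. With $f'$ denoting the left derivative,
\begin{equation}\label{eq:stein}
f'(x)=xf(x)+\one\{x\le t\}-\Phi(t).
\end{equation}
Moreover,
\[
0\le f(x)\le\frac{\Phi(-|x|)}{\varphi(x)}=\int_0^\infty\exp(-|x|u-u^2/2)\,du\le\min\{2,1/|x|\},
\]
so $|f|\le2$ and $|f'|\le2$. Hence \eqref{eq:stein} gives
\[
|f'(S)-f'(S^*)|\le(2|S|+2)A+\one\{|S-t|\le A\}.
\]
Finally, \eqref{eq:zb} and \eqref{eq:stein} yield
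\[
\big|\PP\{S\le t\}-\Phi(t)\big|=\big|\EE[f'(S)-f'(S^*)]\big|\le4\gamma+6\gamma .\qedhere
\]
\end{proof}

\end{document}
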